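# An Upper Bound Theorem for Quadratic Programs with One Negative Eigenvalue

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider quadratic programs with $m$ inequality constraints whose Hessian has at most one negative eigenvalue. This class is NP-hard. We show that every strict local minimizer is determined by at most half of its active constraints. It follows, in any number of variables and without nondegeneracy assumptions, that the strict local minimizers with $q$ active constraints obey McMullen's bound for the vertices of a $q$-dimensional polytope with $m$ facets. Their total number is at most $\varphi^m$, where $\varphi=1.618\ldots$ is the golden ratio.

For rational data and a bounded feasible region, the minimizer can be computed from that half in polynomial time. This gives a randomized algorithm which finds a global minimizer in time $\varphi^m$ times a polynomial. For fixed $q$, the order $m^{\lfloor q/2\rfloor}$ of the bound is attained. For several negative eigenvalues we obtain a base below 2 only under an additional curvature assumption.

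*Key Words:* Nonconvex quadratic programming, local minimizers, conjugate directions, upper bound theorem, evolutionarily stable strategies.

## Significance and Explanation

An active set method terminates because $m$ constraints have only $2^m$ subsets. Up to polynomial factors, the same count has been the available bound on the number of isolated solutions of an indefinite quadratic program, and on the work needed to find the best one.

We show that this count is exponentially too large when the objective has one direction of negative curvature. Only subsets of half the size of the active set need be examined. The appropriate half can be read from the conjugate direction data which an active set method already maintains.

## 1. Introduction

The problem studied here is

$$\min\{F(x)=c'x+\tfrac12x'Cx \mid a_i'x\le b_i,\ i=1,\dots,m\},\tag{1}$$

where $x$ is an $n$-vector, $C$ is symmetric and a prime denotes transposition. Let $R$ be the feasible region. For $x\in R$ put

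$$I(x)=\{i\mid a_i'x=b_i\},\qquad q(x)=|I(x)|,\qquad Z(x)=\{z\mid a_i'z=0,\ i\in I(x)\}.$$

Equality constraints can be eliminated and are not counted in $m$.

Best and Ritter [5] solve the convex case by conjugate directions. For indefinite $C$ they obtain a local minimizer under nondegeneracy and strict complementarity. Their termination proof counts subsets of $\{1,\dots,m\}$. We ask how many of these subsets can belong to local minimizers, and how many must be examined to find a global one.

The active sets of strict local minimizers form an antichain, so there are at most $\binom m{\lfloor m/2\rfloor}$ of them. For the simplex, Broom, Cannings and Vickers [7] studied the true rate of growth. It lies between about $1.4933^m$ [6] and $2^m$.

If $F$ is concave, strict local minimizers are vertices and McMullen's upper bound theorem [13] applies. It says that a polytope of dimension $q$ with $m$ facets has at most

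$$\mu(m,q)=\binom{m-\lceil q/2\rceil}{\lfloor q/2\rfloor}+\binom{m-\lfloor q/2\rfloor-1}{\lceil q/2\rceil-1}\tag{2}$$

vertices. For indefinite $C$ this argument fails. A minimizer may lie on a face of any dimension, and a simplex has $\binom mq$ faces with $q$ active constraints.

Except in Section 5, we assume that **$C$ has at most one negative eigenvalue**. This includes the structured problem of [5, Section 5] with convex blocks and a single linking variable whose cost is concave. The class is NP-hard [15], even on the simplex [19]. It can be solved approximately [17]. It can be solved exactly by tracing a parametric convex problem [11], but parametric paths can be exponentially long [14]. The recent preprint [18] uses a scalar search to compute one local minimizer. We know of no earlier bound $(2-\varepsilon)^m$ for this class, either on the number of strict local minimizers or on the time for global minimization.

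In Section 2 we prove that at most $\mu(m,q)$ strict local minimizers have $q$ active constraints, and that there are at most $\varphi^m$ in all, where $\varphi=(1+\sqrt5)/2$. The same bounds hold for the evolutionarily stable strategies of a corresponding class of games.

In Section 3 we assume rational data and bounded $R$. We compute all strict local minimizers and a global minimizer, with high probability, in time $\varphi^m$ times a polynomial. Those with at most $q$ active constraints are found deterministically by $O(m^{\lfloor q/2\rfloor})$ calls of a polynomial procedure.

Section 4 shows that the exponent $\lfloor q/2\rfloor$ cannot be improved in the count. Under the maximum weight clique conjecture, the factor $1/2$ in the exponent cannot be improved in the running time either. Section 5 treats several negative eigenvalues under a curvature assumption.

Two questions remain open. For one negative eigenvalue we place the rate of growth only between $\sqrt2$ and $\varphi$. For arbitrary $C$ we do not prove that it is less than 2.

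The idea of splitting the edges at a vertex into ascending and descending ones comes from the proofs of the upper bound theorem in [13, 16]. The use of set pairs is due to Alon and Kalai [1]. What is new here is that the splitting remains valid on faces of positive dimension, and that it can be inverted in polynomial time. The examples of Section 4 adapt the folding and product constructions of [2, 4, 10].

## 2. General Description of the Method

Write

$$C=P-vv',\qquad t(x)=v'x,\qquad |x|=(x'Px)^{1/2},$$

with $P$ positive semi-definite. Then $|\cdot|$ is a seminorm and $d'Cd=|d|^2-t(d)^2$. The vectors with $d'Cd<0$ form two convex cones, distinguished by the sign of $t(d)$.

We call $x\in R$ *stationary* if $\nabla F(x)'(w-x)\ge0$ for all $w\in R$. We call it *regular* if $z'Cz>0$ for every non-zero $z\in Z(x)$.

**Lemma 1**

a) Every strict local minimizer is stationary and regular.

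b) Distinct strict local minimizers $x,w$ satisfy $(w-x)'C(w-x)<0$.

c) If $R$ is non-empty and bounded, some global minimizer is regular.

Proof:

a) Stationarity is the first order condition. For $z\in Z(x)$, both $z$ and $-z$ are feasible directions. Hence $\nabla F(x)'z=0$, and strictness gives $z'Cz>0$ when $z\ne0$.

b) With $d=w-x$,

$$d'Cd=-\nabla F(x)'(w-x)-\nabla F(w)'(x-w)\le0 .$$

If equality holds, both terms vanish and $F$ is constant between $x$ and $w$. This contradicts strictness.

c) Take a global minimizer $x$ with $q(x)$ maximal. Then $C$ is positive semi-definite on $Z(x)$. If $z'Cz=0$ for some non-zero $z\in Z(x)$, then $F$ is constant along $x+\sigma z$. Since $R$ is bounded, a further constraint becomes active on this line, a contradiction. ∎

Let $x$ be regular. Then $P$ is positive definite on $Z(x)$, so there is a unique $p\in Z(x)$ with

$$p'Pz=t(z)\quad\text{for all } z\in Z(x).$$

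In particular $t(p)=|p|^2$. If $p\ne0$, then $0<p'Cp=|p|^2-|p|^4$. Thus in all cases

$$|p|<1.\tag{3}$$

The vector $v-Pp$ is orthogonal to $Z(x)$. We may therefore fix numbers $\rho_i$ such that

$$v-Pp=-\sum_{i\in I(x)}\rho_ia_i .\tag{4}$$

Define

$$I^-(x)=\{i\in I(x)\mid\rho_i<0\},\qquad I^+(x)=\{i\in I(x)\mid\rho_i>0\}.$$

These sets are disjoint, so one of them contains at most half of $I(x)$. Replacing $v$ by $-v$ interchanges them.

The numbers in (4) are available from the matrix used in [5]. Suppose the active gradients are $a_1,\dots,a_q$ and are linearly independent. Let $c_{q+1},\dots,c_n$ be normalized $P$-conjugate directions spanning $Z(x)$. If

$$D'=[a_1,\dots,a_q,Pc_{q+1},\dots,Pc_n],\qquad D^{-1}=[c_1,\dots,c_n],$$

then $p=\sum_{k>q}(v'c_k)c_k$ and $\rho_i=-v'c_i$. We shall not need linear independence.

**Lemma 2**

Let $x$ be regular and let $w\in R$. If $I^-(x)\subseteq I(w)$ and $t(w)<t(x)$, then

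$$(w-x)'C(w-x)>0 .$$

The same conclusion holds if $I^+(x)\subseteq I(w)$ and $t(w)>t(x)$.

Proof:

It suffices to prove the first assertion. Put $d=w-x$. By (4),

$$t(d)-p'Pd=\sum_{i\in I(x)}\rho_i\,(b_i-a_i'w).$$

Every term with $\rho_i<0$ vanishes, so the right side is non-negative. Hence

$$0<-t(d)\le -p'Pd\le|p|\,|d| .$$

It follows that $|d|>0$, and (3) gives $|t(d)|<|d|$. ∎

Thus the constraints in $I^-(x)$ alone exclude every strict local minimizer with a smaller value of $t$, however large the face containing $x$ may be.

We use the following theorem of Frankl [9]. Let $A_1,\dots,A_N$ be sets of size at most $a$ and $B_1,\dots,B_N$ sets of size at most $b$. If $A_i\cap B_i=\emptyset$ for all $i$ and $A_i\cap B_j\neq\emptyset$ for all $j<i$, then $N\le\binom{a+b}a$.

**Theorem 3**

Let $C$ have at most one negative eigenvalue. Let $X$ be the set of strict local minimizers of (1). More generally, $X$ may be any set of regular points such that $(w-x)'C(w-x)<0$ for distinct $x,w\in X$. Then

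a) for $0<\theta<1$,
$$\sum_{x\in X}\theta^{q(x)}(1-\theta^2)^{m-q(x)}\le1 ,$$

b) $|X|\le\varphi^m$,

c) for $1\le q\le m$, at most $\mu(m,q)$ points of $X$ have exactly $q$ active constraints.

Proof:

By Lemma 1 it suffices to treat the general case. Distinct points of $X$ have distinct values of $t$, because $t(w-x)^2>|w-x|^2$. Lemma 2 gives

$$x,w\in X,\quad t(w)<t(x)\quad\Longrightarrow\quad I^-(x)\not\subseteq I(w).\tag{5}$$

Consequently the families

$$\{J\mid I^-(x)\subseteq J\subseteq I(x)\},\qquad x\in X,$$

are pairwise disjoint. In particular $X$ is finite.

a) Form a random set $J$ by including each index independently with probability $\theta^2$. Disjointness gives

$$\sum_{x\in X}\theta^{2|I^-(x)|}(1-\theta^2)^{m-q(x)}\le1 .$$

The same inequality holds with $I^+$ in place of $I^-$. Average the two and use

$$\tfrac12\big(\theta^{2|I^-(x)|}+\theta^{2|I^+(x)|}\big)\ge\theta^{|I^-(x)|+|I^+(x)|}\ge\theta^{q(x)} .$$

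b) For $\theta=1/\varphi$ we have $1-\theta^2=\theta$. Every term in a) is then $\varphi^{-m}$.

c) Consider the points with $q(x)=q$ and $|I^-(x)|\le h$, ordered by increasing $t$. By (5), Frankl's theorem applies to the pairs consisting of $I^-(x)$ and the complement of $I(x)$. So there are at most $\binom{m-q+h}{h}$ such points. The same holds for $I^+$, with the order reversed.

Every point with $q(x)=q$ satisfies $|I^-(x)|\le\lfloor q/2\rfloor$ or $|I^+(x)|\le\lceil q/2\rceil-1$. Adding the two bounds gives (2). ∎

The general form of the theorem also applies to games with a non-symmetric payoff matrix $M$. A point $x$ of the standard simplex is an *evolutionarily stable strategy* if, for every other point $w$, we have $w'Mx\le x'Mx$, and equality implies $w'Mw<x'Mw$.

**Corollary 4**

Let $M$ be an $(m,m)$ matrix. Suppose the quadratic form $z'Mz$ has at most one positive eigenvalue on the subspace $\sum z_i=0$. Then $M$ has at most $\varphi^m$ evolutionarily stable strategies. For $q\ge1$, at most $\mu(m,q)$ of them have exactly $q$ zero components.

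Proof:

Work in the affine hull of the simplex with $C=-(M+M')/2$. Let $x$ be stable. If $w\ne x$ has the same support as $x$, then $w'Mx=x'Mx$, and hence $(w-x)'M(w-x)<0$. Thus $x$ is regular.

If $w\neq x$ is also stable, then

$$(w-x)'M(w-x)=(x'Mx-w'Mx)+(w'Mw-x'Mw).$$

Both terms are non-negative. If the first were zero, stability of $x$ would make the second negative. The sum is therefore positive, and Theorem 3 applies. ∎

## 3. Detailed Formulation of the Algorithm

In this section the data are rational, of total length $L$, and $R$ is non-empty and bounded. Diagonalize $C$ by a rational congruence and multiply $F$ by a suitable positive rational number. We may then assume that $P$ and $v$ are rational. Convex quadratic programs can be solved exactly in polynomial time, including the detection of infeasibility and unboundedness [12].

For an index set $J$ and a number $y$, define

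$$R_J=\{x\in R\mid a_i'x=b_i,\ i\in J\},\qquad F_y(x)=F(x)+\tfrac12(t(x)-y)^2 .$$

The function $F_y$ is convex, with gradient $c+Px-yv$.

Suppose $x^*$ is regular and stationary, and $I^-(x^*)\subseteq J\subseteq I(x^*)$. Then $x^*$ minimizes $F_{y^*}$ over $R_J$, where $y^*=t(x^*)$. The task is to find $y^*$. The face $R_J$ may contain many other local minimizers, so the sign of the derivative of the parametric optimal value does not tell us on which side of $y^*$ we are. Step 3 below supplies a test which does.

A regular stationary point is obtained from a non-singular linear system in the data. We can therefore compute an integer $\Omega$, of length polynomial in $L$, such that $t(x^*)$ has numerator and denominator at most $\Omega$ in absolute value for every such point.

The steps for a given set $J$ are as follows.

**Step 1: Initialization**

If $R_J=\emptyset$, stop. Otherwise set $\alpha=-\Omega$ and $\beta=\Omega$.

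**Step 2: Solution of the Convex Subproblem**

If $\beta-\alpha<\Omega^{-2}$, go to Step 4. Otherwise set $y=(\alpha+\beta)/2$. Compute a minimizer $x_y$ of $F_y$ over $R_J$ and set $t_y=t(x_y)$.

**Step 3: Bisection Test**

Decide whether there is an $x\in R_J$ with

$$t(x)<y,\qquad |x-x_y|^2\le\big(y-t(x)\big)\big(t_y-t(x)\big).\tag{6}$$

If there is, set $\beta=y$. Otherwise set $\alpha=y$. Go to Step 2.

**Step 4: Termination**

The interval $[\alpha,\beta]$ contains at most one fraction with denominator at most $\Omega$. If there is none, stop. Otherwise find it by continued fractions, call it $y$, and output a minimizer of $F_y$ over $R_J$.

**Lemma 5**

For every $J$ the procedure runs in time polynomial in $L$, and any output is feasible.

If $x^*$ is regular and stationary and $I^-(x^*)\subseteq J\subseteq I(x^*)$, the procedure outputs a point $\hat x$ with $F(\hat x)\le F(x^*)$. If in addition $x^*$ is a strict local minimizer, then $\hat x=x^*$.

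Proof:

We first reduce Step 3 to a convex quadratic program by the substitution of Charnes and Cooper [8]. With $\lambda=1/(y-t(x))$ and $u=\lambda x$, the conditions $x\in R_J$ and $t(x)<y$ become

$$a_i'u\le\lambda b_i\ \ (i\notin J),\qquad a_i'u=\lambda b_i\ \ (i\in J),\qquad \lambda\ge0,\qquad \lambda y-t(u)=1 .$$

Here $\lambda=0$ is impossible, since boundedness of $R$ would then force $u=0$. The inequality in (6) becomes

$$|u-\lambda x_y|^2-\lambda t_y+t(u)\le0 ,$$

whose left side is a convex quadratic function of $(u,\lambda)$. There are $O(\log\Omega)$ iterations, so the running time is polynomial.

Now let $x^*$ and $J$ be as stated. Adding the optimality conditions of $x^*$ for $F_{y^*}$ and of $x_y$ for $F_y$ gives

$$|x^*-x_y|^2\le(y^*-y)(y^*-t_y).\tag{7}$$

If $y>y^*$, this says that $x=x^*$ satisfies (6).

Let $y<y^*$, and suppose some $x\in R_J$ satisfies (6). Write $t=t(x)$. By (6) and (7), the four numbers

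$$y-t,\qquad t_y-t,\qquad y^*-y,\qquad y^*-t_y$$

are non-negative. The triangle and Cauchy–Schwarz inequalities give

$$|x-x^*|\le\sqrt{(y-t)(t_y-t)}+\sqrt{(y^*-y)(y^*-t_y)}\le y^*-t .$$

Hence $(x-x^*)'C(x-x^*)\le0$. But $t(x)<t(x^*)$ and $I^-(x^*)\subseteq J\subseteq I(x)$, which contradicts Lemma 2.

Thus for $y\ne y^*$ the test succeeds exactly when $y>y^*$. For $y=y^*$ either answer keeps $y^*$ in $[\alpha,\beta]$. Step 4 therefore recovers $y^*$, and

$$F(\hat x)\le F_{y^*}(\hat x)\le F_{y^*}(x^*)=F(x^*).$$

Finally, $F_{y^*}\ge F$, with equality at $x^*$. If $x^*$ is a strict local minimizer of $F$, it is therefore one of $F_{y^*}$. By convexity it is the unique minimizer of $F_{y^*}$ over $R_J$. ∎

To *process* $J$ means to run the procedure twice, once with $v$ and once with $-v$.

**Theorem 6**

Let $C$ have at most one negative eigenvalue, let the data be rational, and let $R$ be non-empty and bounded.

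a) Processing all $J$ with $|J|\le\lfloor q/2\rfloor$ produces a list of feasible points containing every strict local minimizer with at most $q$ active constraints. If no global minimizer has more than $q$ active constraints, the best point of the list is a global minimizer.

b) There is a randomized algorithm with running time $\varphi^mL^{O(1)}$ which produces a list of feasible points with the following property. With probability at least $1-2^{-m}$, the list contains all strict local minimizers and a global minimizer.

Proof:

a) For a regular stationary point $x^*$ with $q(x^*)\le q$, one of the sets $I^-(x^*)$, $I^+(x^*)$ is processed. Apply Lemmas 1 and 5.

b) Choose a rational $\theta$ with $1/\varphi-1/(10m)\le\theta\le1/\varphi$. Then $1-\theta^2\ge\theta$ and $\theta^m\ge0.8\,\varphi^{-m}$. Process $\lceil3m\varphi^m\rceil$ independent random sets $J$, each containing every index independently with probability $\theta^2$.

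Let $x^*$ be regular and stationary, with $q=q(x^*)$. A given $J$ contains the smaller of $I^-(x^*)$ and $I^+(x^*)$, and is contained in $I(x^*)$, with probability at least

$$\theta^{q}(1-\theta^2)^{m-q}\ge\theta^m .$$

The probability that no sampled set has this property is at most $e^{-2.4m}$. Apply this to one regular global minimizer and to the at most $\varphi^m$ strict local minimizers. The total probability of failure is at most $2\varphi^me^{-2.4m}\le2^{-m}$. ∎

## 4. Lower Bounds

All examples in this section have bounded feasible regions and exactly one negative eigenvalue.

First let $\xi_0,\dots,\xi_{d-1}$ be variables, and put $\xi_d=1/2$ and $\kappa_l=2^{d-l}$. Impose the $2d$ constraints

$$\xi_l\ge\pm(\xi_{l-1}-\kappa_l),\qquad l=1,\dots,d,$$

and take

$$F=\sum_{l=1}^d\big[\xi_l^2-(\xi_{l-1}-\kappa_l)^2\big].$$

The sum telescopes to $-\xi_0^2$ plus an affine function. It is non-negative on $R$. It vanishes exactly when $\xi_{l-1}=\kappa_l\pm\xi_l$ for all $l$. This gives $2^d$ isolated global minimizers.

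We next keep the number of active constraints fixed. Let $K\ge2$ and $\sigma_l=K^{d-l-1}$ for $l=0,\dots,d-1$. The variables are $\xi_l,\eta_l$ for $l=0,\dots,d-1$, and we put $\xi_d=1/2$ and $\eta_d=1/4$. Let $e_l=\eta_l-\xi_l^2$, so that $e_d=0$. For $j=0,\dots,K$ define

$$s_{lj}=e_l-e_{l+1}+(\xi_l-j\sigma_l)^2-\begin{cases}\xi_{l+1}^2,& j\text{ even},\\ (\sigma_l-\xi_{l+1})^2,& j\text{ odd}.\end{cases}$$

The squares cancel, so each $s_{lj}$ is affine. Consider

$$\min\{F=\eta_0-\xi_0^2\mid s_{lj}\ge0,\ \ 0\le\xi_l\le K\sigma_l,\ \ \eta_0\le K^{2d}\}.\tag{8}$$

There are $d(K+3)+1$ constraints. The region is bounded because $s_{l0}=\eta_l-\eta_{l+1}$.

Let $\delta_l\in[0,\sigma_l]$ be the distance from $\xi_l$ to the nearest even multiple of $\sigma_l$. Use two consecutive indices $j$ which enclose $\xi_l/\sigma_l$. Since $\xi_{l+1}\in[0,\sigma_l]$, their constraints give

$$e_l-e_{l+1}\ge\max\{\xi_{l+1}^2-\delta_l^2,\ (\sigma_l-\xi_{l+1})^2-(\sigma_l-\delta_l)^2\}\ge(\xi_{l+1}-\delta_l)^2 .\tag{9}$$

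Therefore $F=e_0\ge0$, with equality exactly when $\xi_{l+1}=\delta_l$ and $e_l=0$ for all $l$.

These equations have one solution for each $\xi_0\in\{\frac12,\frac32,\dots,K^d-\frac12\}$, and no others. Each solution is feasible. All its $\xi_l$ are half-integers, so exactly two constraints are active for each $l$, namely those whose indices enclose $\xi_l/\sigma_l$. Let $X^*$ be the set of these $K^d$ points.

An odd number of active constraints is obtained by adding a variable in $[0,1]$ with cost 1. Other values of $m$ are obtained by adding constraints that are never active. We have proved

**Theorem 7**

There are problems (1) with one negative eigenvalue having $2^{\lfloor m/2\rfloor}$ strict local minimizers, for every $m\ge2$. For each fixed $q\ge2$, the maximum number of strict local minimizers with $q$ active constraints in this class has order exactly $m^{\lfloor q/2\rfloor}$.

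Problem (8) also limits the running time. In the *maximum weight $d$-clique problem* we are given a complete $d$-partite graph with $N$ vertices in each part and integer edge weights in $[0,W]$. One vertex is to be chosen from each part so as to maximize the total weight of the edges between them. It is conjectured that, with $W=N^{O(d)}$, this requires time $N^{d-o(1)}$ for every fixed $d\ge 3$; see [3].

**Theorem 8**

The maximum weight $d$-clique problem reduces, in time polynomial in $d$, $N$ and $\log W$, to a problem (1) with the following properties: $C$ has one negative eigenvalue, $R$ is bounded, $m=O(dN)$, and every global minimizer has exactly $2d$ active constraints.

Hence, if the conjecture holds, the time $m^{q/2}L^{O(1)}$ for global minimization in Theorem 6a) cannot be replaced by $m^{\alpha q}L^{O(1)}$ with $\alpha<1/2$ and the exponent of $L$ independent of $q$.

Proof:

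Take $K=2N-1$ in (8), assuming $N\ge2$. For $x^*\in X^*$, let $\lambda_{lj}$ be the weights, positive on the two active indices of level $l$ and zero otherwise, for which

$$\sum_j\lambda_{lj}=1,\qquad \sum_j\lambda_{lj}\,j\sigma_l=\xi_l^* .$$

The odd active index has weight $\xi^*_{l+1}/\sigma_l$. Direct expansion gives

$$\sum_j\lambda_{lj}s_{lj}=e_l-e_{l+1}+(\xi_l-\xi_l^*)^2-(\xi_{l+1}-\xi_{l+1}^*)^2 .$$

Summing over $l$ yields

$$F=\sum_{l,j}\lambda_{lj}s_{lj}-(\xi_0-\xi_0^*)^2 .\tag{10}$$

The $2d$ functions $s_{lj}$ active at $x^*$ form a system of affine coordinates. Indeed, the two of level $l$ determine $\xi_l$ and $\eta_l$ from $\xi_{l+1}$ and $\eta_{l+1}$.

Let $B$ be the symmetric matrix indexed by the vertices of the graph whose off-diagonal entries are the edge weights, zero within a part. Let its diagonal entries be $\Lambda=dNW+1$. Then $B$ is positive definite. Let $g_{lj}$ be the unit vector of vertex $\lfloor j/2\rfloor$ in part $l$.

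Add a vector of variables $\omega\in[-1,1]^{dN}$. Replace the objective of (8) by $F+\frac12\omega'B\omega$, and replace each constraint $s_{lj}\ge0$ by

$$r_{lj}:=s_{lj}+\varepsilon\,g_{lj}'B\omega\ge0 .$$

The constants implied by $O(\cdot)$ below have length polynomial in $d$, $N$ and $\log W$. A sufficiently small $\varepsilon>0$ of polynomial length can therefore be chosen.

Let $(x,\omega)$ be a global minimizer. Its value is at most 0. Inequality (9) now holds with error $O(\varepsilon)$. Summing it over $l$ shows that

$$\omega=O(\sqrt\varepsilon),\qquad e_l=O(\varepsilon),\qquad \xi_{l+1}-\delta_l=O(\sqrt\varepsilon).$$

Working backwards from $\xi_d=1/2$, we find that $x$ is within $O(\sqrt\varepsilon)$ of some $x^*\in X^*$. Only the $2d$ constraints belonging to $x^*$ can be active.

Use their slacks $r_{lj}$, together with $\omega$, as coordinates. Put $\pi=\sum\lambda_{lj}g_{lj}$. By (10) the objective is

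$$\sum\lambda_{lj}r_{lj}-\varepsilon\,\pi'B\omega+\tfrac12\omega'B\omega-(\xi_0-\xi_0^*)^2,$$

where $\xi_0-\xi_0^*$ is a linear function of $r$ and $\varepsilon\omega$. The derivative with respect to each of the $2d$ slacks is $\lambda_{lj}-O(\sqrt\varepsilon)>0$. All these slacks therefore vanish.

With $r=0$, the minimum over $\omega$ is $-\frac12\varepsilon^2\pi'B\pi+O(\varepsilon^4)$. Conversely, for every $x^*\in X^*$ the point $r=0$, $\omega=\varepsilon\pi$ is feasible and has this value up to $O(\varepsilon^4)$. The optimal value is thus

$$-\tfrac12\varepsilon^2\max_{x^*\in X^*}\pi'B\pi+O(\varepsilon^4).$$

Each $\pi$ is a probability vector on every part. Since $\pi'B\pi$ is convex, its maximum over all such vectors is attained by choosing one vertex from each part. Every choice $i_0,\dots,i_{d-1}$ of vertices occurs, at the point of $X^*$ with $\xi_l=2i_l\sigma_l+\xi_{l+1}$. The maximum is therefore $d\Lambda$ plus twice the maximum clique weight, and this integer is recovered by rounding.

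An algorithm with the stated running time would solve the clique problem in time $N^{2\alpha d+O(1)}$ for each fixed $d$. For large $d$ this contradicts the conjecture. ∎

## 5. Several Negative Eigenvalues

Now let $C=P-V'V$, where $P$ is positive semi-definite and $V$ has $r$ rows. We keep the notation $|x|$ and write $\|\cdot\|$ for the Euclidean norm. Lemma 1 remains valid.

For $r\ge2$, the directions of negative curvature no longer fall into two convex cones. A finite number of cones still suffices if the curvature on the faces is bounded away from zero. For $0<\tau<1$, let $X_\tau$ be the set of strict local minimizers $x$ such that

$$\|Vz\|\le\tau|z|\quad\text{for all } z\in Z(x).\tag{11}$$

Condition (11) says that $z'Cz\ge(1-\tau^2)\,z'Pz$ on the face containing $x$.

**Theorem 9**

There are constants $G$ and $\gamma<2$, depending only on $r$ and $\tau$, such that $|X_\tau|\le G\gamma^m$.

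Proof:

Choose a finite set $E$ of unit $r$-vectors such that every unit vector $u$ satisfies $|e'u|\ge\tau$ for some $e\in E$. Put $G=2^{|E|}$.

For $x\in X_\tau$ and $e\in E$, carry out the construction of (4) with $v=V'e$. This gives a vector $p_e$ and numbers $\rho_i(e)$. By (11), $|p_e|^2=e'Vp_e\le\tau|p_e|$, so $|p_e|\le\tau$.

There is a sign pattern $(\chi_e)_{e\in E}$ for which the set

$$U(x)=\{i\in I(x)\mid\chi_e\rho_i(e)\ge0\text{ for all }e\in E\}$$

has at least $q(x)/G$ elements. Assign one such pattern to $x$. As in Lemma 2, every $w\in R$ with $I(x)\setminus U(x)\subseteq I(w)$ satisfies

$$\chi_e\,e'V(w-x)\ge-\tau|w-x|\quad\text{for all } e\in E.\tag{12}$$

Suppose distinct points $x,w\in X_\tau$ have the same pattern, and that some $J$ satisfies both

$$I(x)\setminus U(x)\subseteq J\subseteq I(x),\qquad I(w)\setminus U(w)\subseteq J\subseteq I(w).$$

Apply (12) in both directions and use Lemma 1b). With $d=w-x$ we obtain

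$$|e'Vd|\le\tau|d|<\tau\|Vd\|\quad\text{for all } e\in E,$$

contrary to the choice of $E$. For each pattern, these families of sets $J$ are therefore disjoint.

Let $\nu\in(0,\frac12)$ solve $\nu^{1-1/G}=1-\nu$. Include each index in $J$ independently with probability $\nu$. The family belonging to $x$ has probability at least

$$\nu^{q(x)(1-1/G)}(1-\nu)^{m-q(x)}=(1-\nu)^m .$$

The theorem follows with $\gamma=1/(1-\nu)$. ∎

For $r=1$, Theorem 3 shows that no uniform margin such as (11) is needed. We do not know whether it can be removed for $r\ge2$.
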